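# The Computational Cost of Robust Privacy Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a publisher who has estimated the joint distribution of private and public features and requires privacy for every distribution within $\ell_1$-distance $r$ of the estimate. Wang, Diaz, Calmon and Sankar control the cost of this requirement with Lipschitz bounds that do not depend on the mechanism. We determine how far polynomial-time algorithms can improve on such bounds in two scenarios. (i) When leakage is the probability of correct guessing, the worst-case leakage can be approximated within a factor $1+r/2$. For utilities given by a finite decision problem, a linear program attains the optimal robust utility while exceeding the privacy budget by at most this factor. Under the Small-Set Expansion Hypothesis, improving the constant $1/2$ in either task is NP-hard for small $r$, even with a binary private feature. Without that hypothesis, exact design is NP-hard when utility is also a guessing probability. (ii) When leakage is the Hellinger information of rational order $\alpha\in(1,2]$ and $r$ is fixed, one plus the worst-case leakage can be approximated within a factor $O(m^{(\alpha-1)^2/\alpha})$, where $m$ is the smaller of the two feature alphabet sizes. No smaller exponent is possible unless P = NP.

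## I. Introduction

Information-theoretic privacy mechanisms are tailored to a data distribution, which in practice has to be estimated. To protect against estimation error, Wang, Diaz, Calmon and Sankar [1] introduced *uniform* mechanisms, which respect a leakage budget throughout an $\ell_1$-ball of radius $r$ around the estimate. Their bound on the resulting loss of utility comes from a *back-off* argument: reduce the budget by the largest amount by which the leakage of any mechanism could move, and then design for the estimate. A particular mechanism may be much less sensitive than this, in which case backing off wastes utility.

In this work, we ask how much of the waste can be detected or avoided in polynomial time. We study two tasks: *certifying* the worst-case leakage of a given mechanism, and *designing* a good uniform mechanism.

We begin with the probability of correct guessing, for which design under a known distribution is a linear program [3], [4]. We show that computing the optimal uniform mechanism of [1] is NP-hard, and that both tasks can be solved within a factor $1+r/2$ in leakage. Under the Small-Set Expansion Hypothesis (SSEH), the constant $1/2$ is optimal as $r\to0$. In fact, every efficient designer must then pay almost the full back-off price on some instances where robustness is almost free. These sharp design bounds use a utility given by a decision problem with $0/1$ rewards.

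We then turn to the Hellinger informations of order $\alpha\in(1,2]$ and find the exact exponent of approximation for certification at any fixed radius, assuming only P ≠ NP. For $\chi^2$-information the threshold is the square root of the alphabet size.

Diaz et al. [2] remark that uniform mechanisms are harder to design than ordinary ones and approximate them by backing off, but prove no complexity bound. Robust design has since been studied for local differential privacy [5] and pointwise maximal leakage [6]. The closest hardness results that we know of concern other problems. Maximizing mutual information over couplings is NP-hard [7], as is computing statistic maximal leakage [8]. The privacy funnel of a known distribution is NP-hard to approximate within an inverse-polynomial additive error [9], and optimal channel coding has approximation threshold $1-1/e$ [10]. In our problems the version with $r=0$ is easy, so the hardness is due to robustness alone.

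Section II defines the two tasks and states the hardness results that we use. Sections III-A and III-B treat guessing probability and Hellinger informations, respectively. The longer proofs are in the appendices.

## II. Problem Setup and Preliminaries

### A. Uniform Privacy Guarantees

Let $S$ be private and $X$ be observed, with finite alphabets $\mathcal S,\mathcal X$ and estimated joint distribution $\hat P$. A mechanism is a row-stochastic matrix $F$ that produces $Y$ from $X$, with any finite output alphabet. Its leakage and utility under a distribution $Q$ are $\mathcal L(Q,F)$ and $\mathcal U(Q,F)$. For $r\in(0,2]$, let $\mathbb B_r$ be the set of distributions $Q$ with $\|Q-\hat P\|_1\le r$. Throughout, $\rho\triangleq r/2$. Define

$$\mathcal L_r(F)\triangleq\sup_{Q\in\mathbb B_r}\mathcal L(Q,F),\qquad \mathcal U_r(F)\triangleq\inf_{Q\in\mathbb B_r}\mathcal U(Q,F),$$

$$\mathsf H(\epsilon)\triangleq\sup_{F:\,\mathcal L(\hat P,F)\le\epsilon}\mathcal U(\hat P,F),\qquad \mathsf R(\epsilon)\triangleq\sup_{F:\,\mathcal L_r(F)\le\epsilon}\mathcal U_r(F).$$

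An *optimal uniform mechanism* $F^*$ attains $\mathsf R(\epsilon)$. We write $\Delta\triangleq\mathsf H(\epsilon)-\mathcal U(\hat P,F^*)$. This is the utility degradation of [1] when the estimate happens to be exact, so it isolates the price of robustness.

If $\mathcal L$ and $\mathcal U$ are Lipschitz in $Q$ with constants $C_L$ and $C_U$, and the budget $\epsilon-C_Lr$ is feasible for $\hat P$, then [1, Thm. 2] bounds the degradation by

$$\mathsf H(\epsilon+C_Lr)-\mathsf H(\epsilon-C_Lr)+2C_Ur .$$

The proof uses the *back-off mechanism*, which is optimal for $\hat P$ at budget $\epsilon-C_Lr$.

**Definition 1.** Let $\kappa\ge1$. A *$\kappa$-certificate* is a polynomial-time algorithm that, given $(\hat P,F,r)$, returns a number in $[\mathcal L_r(F),\kappa\mathcal L_r(F)]$. A *$\kappa$-design algorithm* runs in polynomial time and, whenever some mechanism satisfies $\mathcal L_r\le\epsilon$, returns $F$ with $\mathcal L_r(F)\le\kappa\epsilon$ and $\mathcal U_r(F)\ge\mathsf R(\epsilon)$.

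All inputs are explicit tables of rationals written in binary.

### B. Measures of Privacy and Utility

The probability of correctly guessing $S$ from $Y$ is

$$\mathcal L(Q,F)=\sum_y\max_s\sum_xQ(s,x)F(x,y).\tag{1}$$

We also apply this formula to nonnegative measures $Q$. It is convex, positively homogeneous and nondecreasing in $Q$. The *error* $\|Q\|_1-\mathcal L(Q,F)$ is nondecreasing too, since it is the minimum, over guessing rules, of the mass guessed incorrectly.

A *decision utility* is specified by a finite set of actions $\mathcal Z$ and rewards $u(x,z)\in[0,1]$:

$$\mathcal U(Q,F)=\sum_y\max_{z}\sum_xQ_X(x)F(x,y)u(x,z).\tag{2}$$

The reward $u(x,z)=\mathbf 1\{x=z\}$ gives the utility $P_c(X|Y)$ of [1]. Both (1) and (2) are maxima of expectations of $[0,1]$-valued functions, so one may take $C_L=C_U=1/2$.

For $\alpha>1$, the Hellinger information is the $f$-information $I_f$ with $f(t)=t^\alpha-1$. The case $\alpha=2$ is $\chi^2$-information. We work with

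$$\mathcal L(Q,F)=1+I_f(Q_{S,Y})=\sum_{s,y}\frac{Q_{S,Y}(s,y)^\alpha}{(Q_S(s)Q_Y(y))^{\alpha-1}}.\tag{3}$$

Here and below, terms with zero numerator are omitted.

### C. Hardness of Graph Problems

Let $\iota(G)$ be the independence number of a graph $G$ on $N$ vertices. For every $\eta\in(0,1/2)$, it is NP-hard to distinguish $\iota(G)\ge N^{1-\eta}$ from $\iota(G)\le N^\eta$ [11]. On $3$-regular graphs, it is NP-hard to approximate $\iota(G)$ within some constant factor greater than one [12].

For a weighted graph on $V$, let $W$ be its random walk and $\nu$ its normalized degree distribution. Draw $v_0\sim\nu$ and $v_1\sim W(v_0,\cdot)$. The *expansion* of $A\subseteq V$ is $\Pr(v_1\notin A\mid v_0\in A)$. SSEH [13] asserts that for every $\eta>0$ there is $\delta>0$ for which the following cases are NP-hard to distinguish: some set of measure $\delta$ has expansion at most $\eta$, or all such sets have expansion at least $1-\eta$.

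Raghavendra, Steurer and Tulsiani [14, Thm. 3.5] proved that, under SSEH, the following cases are NP-hard to distinguish for all $q\in\mathbb N$ and $\xi,\gamma>0$.

- *Partitioned:* $V$ splits into $q$ sets, each of measure $1/q$ and expansion at most $\xi+o(\xi)$.
- *Expanding:* $\Pr(v_0,v_1\in A)\le\Lambda_\xi(\nu(A))+\gamma$ for all $A\subseteq V$.

Here $\Lambda_\xi(x)$ is the probability that two standard Gaussians with correlation $1-\xi/2$ both exceed their upper $x$-quantile. It is increasing in $x$, and $\Lambda_\xi(x)=o(x)$ as $x\to0$ for fixed $\xi$.

## III. Main Results

### A. Probability of Correct Guessing

In this subsection, leakage and utility are given by (1) and (2). Our algorithm replaces the ball by polynomially many contaminations of $\hat P$. With $\delta_{s,x}$ denoting a point mass, let

$$\overline{\mathcal L}(F)\triangleq\max_{s,x}\mathcal L(\hat P+\rho\,\delta_{s,x},F).$$

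**Theorem 1.** *Every mechanism satisfies*

$$\mathcal L_r(F)\le\overline{\mathcal L}(F)\le\min\{\mathcal L(\hat P,F)+\rho,\ (1+\rho)\mathcal L_r(F)\}.\tag{4}$$

*Thus $\overline{\mathcal L}$ is a $(1+r/2)$-certificate. For decision utilities, there is also a $(1+r/2)$-design algorithm.*

*Proof.* Each $Q\in\mathbb B_r$ satisfies $Q\le\hat P+\rho Q'$ for some distribution $Q'$. Monotonicity and convexity give the first inequality. Subadditivity gives $\overline{\mathcal L}(F)\le\mathcal L(\hat P,F)+\rho$, and also

$$\mathcal L(\hat P+\rho\delta_{s,x},F)\le\mathcal L((1-\rho)\hat P+\rho\delta_{s,x},F)+\rho\mathcal L(\hat P,F)\le(1+\rho)\mathcal L_r(F).$$

For mechanisms with output alphabet $\mathcal Z$, let

$$\underline{\mathcal U}(F)\triangleq\min_{Q\in\mathbb B_r}\sum_{x,z}Q_X(x)F(x,z)u(x,z)\le\mathcal U_r(F).$$

By the minimax theorem, an arbitrary $F$ admits a randomized decision rule $D$ with $\underline{\mathcal U}(FD)=\mathcal U_r(F)$. Data processing gives $\mathcal L_r(FD)\le\mathcal L_r(F)$. Hence $\mathsf R(\epsilon)$ is the maximum of $\underline{\mathcal U}$ over the compact set of $\mathcal Z$-valued mechanisms with $\mathcal L_r\le\epsilon$.

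Now maximize $\underline{\mathcal U}$ subject to $\overline{\mathcal L}\le(1+\rho)\epsilon$ instead. By (4), a maximizer meets Definition 1. After dualizing the minimum in $\underline{\mathcal U}$, this is a linear program of polynomial size. ∎

The lower bounds for design rest on one construction and two lemmas. Let $w$ be a distribution on a finite set $E$, let $T$ be a channel from $E$ to a finite set $V$, and put $\nu=wT$. Fix an integer $q\ge3$ such that $a\triangleq q\rho\le1/4$. Take

$$\mathcal S=\{0,1\},\qquad\mathcal X=E\cup\{*\},\qquad\mathcal Z=V\cup\{*\},$$

$$\hat P(0,*)=1-a,\qquad\hat P(1,e)=a\,w(e).$$

Set $u(*,*)=1$, set $u(e,v)=1$ when $T(e,v)>0$, and let all other rewards be zero. For $p\in[0,a]$, define

$$F_p(e,\cdot)=(1-p)T(e,\cdot)+p\,\delta_*,\qquad F_p(*,\cdot)=(1-p)\delta_*+p\,\nu .$$

Using the output of $F_p$ as the action earns at least $1-p$ under every distribution. Under $\hat P$, the error in guessing $S$ is $ap$ at output $*$ and $(1-a)p\nu(v)$ at output $v$, for a total of $p$. A rewarded action determines $S$ under $\hat P$, so $\mathcal U(\hat P,F)\le\mathcal L(\hat P,F)$ for all $F$. Therefore

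$$\mathcal L(\hat P,F_p)=\mathcal U_r(F_p)=1-p,\qquad\mathsf H(\epsilon)=\epsilon\quad\text{for }\epsilon\in[1-a,1].\tag{5}$$

The first lemma shows that $F_p$ is robust if $T$ spreads out every small set of inputs.

**Lemma 1.** *We have $\mathcal L_r(F_p)\le1-p+p\rho+a\Gamma$, where*

$$\Gamma\triangleq\max_h\sum_{v}\Big((1-p)\sum_ew(e)h(e)T(e,v)-\Big(1-\frac pa\Big)\nu(v)\Big)_+$$

*and the maximum is over $h:E\to[0,1]$ with $\sum_ew(e)h(e)\le1/q$.*

The second shows that if $T$ nearly decomposes into $q$ blocks, then every mechanism pays for robustness.

**Lemma 2.** *Let $V_1,\dots,V_q$ partition $V$. Let $E_1,\dots,E_q\subseteq E$ be disjoint, with $w(E_l)\le1/q$ and $T(e,V_l)=1$ for $e\in E_l$. Put $\beta=1-\sum_lw(E_l)$. Then every mechanism $F$ satisfies*

$$1-\mathcal L_r(F)\le\Big(1-\frac1q\Big)\big(1-\mathcal U(\hat P,F)\big)+\beta\rho .$$

When $T$ is the identity, the utility is $P_c(X|Y)$ and we are in the setting of [1].

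**Theorem 2.** *Fix a rational $r\in(0,1/6]$. With leakage $P_c(S|Y)$, utility $P_c(X|Y)$ and $|\mathcal S|=2$, it is NP-hard to decide whether $\mathsf R(1-r/2)\le1-3r/4$. Unless P = NP, optimal uniform mechanisms cannot be computed in polynomial time.*

This reduction uses probabilities with many digits and gives no constant approximation gap. Building $T$ from a graph gives a gap that matches Theorem 1, which is the main result of this subsection.

**Theorem 3.** *Assume SSEH and let $\eta\in(0,1/4)$. There is $r_0>0$ such that, for every fixed rational $r\in(0,r_0]$, the following problem is NP-hard. The input consists of $\hat P$ with $|\mathcal S|=2$, a decision utility with $0/1$ rewards, a mechanism $\hat F$ and a number $\epsilon_0\le1-r$, such that*

$$\mathcal L(\hat P,\hat F)=\mathcal U_r(\hat F)=\epsilon_0,\qquad\mathsf H(\epsilon)=\epsilon\quad\text{for }|\epsilon-\epsilon_0|\le r .$$

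*The problem is to distinguish between two cases:*

*(a) $\mathcal L_r(\hat F)\le\epsilon_0+\eta r$;*

*(b) every mechanism $F$ has $\mathcal L_r(F)\ge\min\{\mathcal U(\hat P,F),\epsilon_0\}+(\tfrac12-\eta)r$.*

The increase $\mathcal L_r(\hat F)-\mathcal L(\hat P,\hat F)$ always lies in $[0,r/2]$. Theorem 3 says that it is hard to tell one end of this interval from the other.

**Corollary 1.** *Assume SSEH and P ≠ NP. Let $c\in[0,1/2)$ and $\eta\in(0,1/4)$. For every sufficiently small fixed rational $r>0$, the following hold for binary $S$ and decision utilities with $0/1$ rewards.*

*(i) There is no $(1+cr)$-certificate and no $(1+cr)$-design algorithm.*

*(ii) Suppose a polynomial-time algorithm returns $F$ with $\mathcal L_r(F)\le\epsilon$ whenever this is feasible. Then on some instance*

$$\Delta\le\eta r,\qquad\text{but}\qquad\mathsf H(\epsilon)-\mathcal U(\hat P,F)\ge(\tfrac12-\eta)r .$$

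*On that instance, the back-off mechanism loses exactly $r/2$.*

*Proof.* Decrease $\eta$ so that it is rational and $c+2\eta<1/2$. Use the instances of Theorem 3 with $\epsilon=\epsilon_0+\eta r$. The back-off mechanism is feasible and loses $\mathsf H(\epsilon)-\mathsf H(\epsilon-\rho)=r/2$. Moreover,

$$(1+cr)\epsilon<\epsilon_0+(\tfrac12-\eta)r .$$

Hence a $(1+cr)$-certificate applied to $\hat F$ separates (a) from (b). The output of a $(1+cr)$-design algorithm has $\mathcal U(\hat P,F)\ge\epsilon_0$ in case (a) and $\mathcal U(\hat P,F)<\epsilon_0$ in case (b). This proves (i).

In case (a), $\mathsf R(\epsilon)\ge\epsilon_0$, so $\Delta\le\eta r$. In case (b), every feasible mechanism loses at least $(\frac12-\eta)r$. An algorithm that lost less on all instances of case (a) would separate the cases, which proves (ii). ∎

Theorem 3 leaves open whether the design gap persists for the particular utility $P_c(X|Y)$. For certification, the order of the gap does not depend on SSEH.

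**Proposition 1.** *There is an absolute constant $c>0$ such that, unless P = NP, no $(1+cr)$-certificate exists on general alphabets for any fixed rational $r\in(0,1/2]$.*

### B. Hellinger Informations

Now let leakage be given by (3), with a fixed rational $\alpha\in(1,2]$. Put

$$m\triangleq\min\{|\mathcal S|,|\mathcal X|\},\qquad\theta\triangleq\frac{(\alpha-1)^2}{\alpha}.$$

The Lipschitz constants of [1] for these measures grow polynomially as the smallest marginal probability decreases. We show that every efficient certificate must lose a polynomial factor. The best exponent is attained through the quantity

$$\Psi(F)\triangleq\max_{x_1,\dots,x_m\in\mathcal X}\ \sum_y\Big(\frac1m\sum_{i=1}^mF(x_i,y)^\alpha\Big)^{1/\alpha},$$

where repetitions are allowed. The sum is an increasing function of Sibson's information [15] for an input drawn uniformly from the list $x_1,\dots,x_m$.

**Lemma 3.** *For all $\hat P$, $F$ and $r\in(0,2]$,*

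$$\rho\,\Psi(F)\le\mathcal L_r(F)\le2m^\theta\,\Psi(F).$$

**Lemma 4.** *Given a graph $G$ on $N$ vertices and a rational $r\in(0,2]$, one can construct in polynomial time $\hat P$ and $F$, with all alphabets of size $m=N+1$, such that*

$$\frac r{32}N^{\theta-1}\iota(G)\le\mathcal L_r(F)\le2\iota(G).$$

*The same bounds hold if $\mathbb B_r$ is restricted to distributions whose marginal probabilities are all at least $r/(4m^2)$.*

**Theorem 4.** *For the leakage (3) with rational $\alpha\in(1,2]$, there is an $(8m^\theta/r)$-certificate. Unless P = NP, there is no $m^{\theta-\eta}$-certificate for any fixed $\eta\in(0,\theta)$ and rational $r\in(0,2]$. The lower bound persists when all marginal probabilities are known to be at least $r/(4m^2)$, as in [1, Example 1].*

*Proof.* The set function

$$A\mapsto\sum_y\Big(\frac1m\sum_{(x,i)\in A}F(x,y)^\alpha\Big)^{1/\alpha},\qquad A\subseteq\mathcal X\times\{1,\dots,m\},$$

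is a sum of increasing concave functions of nonnegative additive set functions. It is therefore monotone and submodular, and its maximum over $|A|=m$ is $\Psi(F)$. As in [10], we apply the greedy algorithm [16], which finds a value $\tilde\Psi\in[(1-1/e)\Psi,\Psi]$. By Lemma 3,

$$\mathcal L_r(F)\le\frac{2m^\theta\tilde\Psi}{1-1/e}\le\frac{7m^\theta}r\,\mathcal L_r(F).$$

The slack between $7$ and $8$ absorbs rounding errors.

For the lower bound, apply Lemma 4 to graphs with $\iota(G)\ge N^{1-\eta/3}$ or $\iota(G)\le N^{\eta/3}$. The two cases give values of $\mathcal L_r(F)$ separated by a factor $\frac r{64}N^{\theta-2\eta/3}$, which exceeds $m^{\theta-\eta}$ for large $N$. ∎

**Remark 1.** Erasing $Y$ independently of $X$ multiplies $I_f$ by the probability of no erasure. Hence, for any fixed budget $\epsilon>0$, it is NP-hard to distinguish $\sup_{\mathbb B_r}I_f\le\epsilon$ from $\sup_{\mathbb B_r}I_f\ge m^{\theta-\eta}\epsilon$. The matching upper bound concerns $1+I_f$ only.

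**Example 1.** The Rényi divergence of order $\alpha$ between $Q_{S,Y}$ and $Q_SQ_Y$ equals $\frac1{\alpha-1}\log\mathcal L(Q,F)$ and lies in $[0,\log m]$. For fixed $r$ and rational $\alpha\in(1,2]$, its supremum over $\mathbb B_r$ can be computed with additive error $(1-1/\alpha)\log m+O(1)$. The leading constant is optimal unless P = NP. For $\alpha=2$, the unavoidable error is half of the entire range.

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $Q\in\mathbb B_r$. The measure $\min\{Q,\hat P\}$ has mass $1-a-d$ at $(0,*)$ and $aw(e)(1-h(e))$ at $(1,e)$, for some $d\ge0$ and $h:E\to[0,1]$. With $\bar h=\sum_ew(e)h(e)$, we have $d+a\bar h\le\rho$, so $\bar h\le1/q$. By monotonicity, it suffices to bound the error of this measure from below.

At output $*$, the error is

$$\min\{pa(1-\bar h),\ (1-p)(1-a-d)\}=pa(1-\bar h),$$

because $p,d\le a\le1/4$. At output $v$, it is $\min\{A_v,B_v\}=A_v-(A_v-B_v)_+$, where

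$$A_v=p(1-a-d)\nu(v),\qquad B_v=(1-p)a\Big(\nu(v)-\sum_ew(e)h(e)T(e,v)\Big).$$

Since $(1-p)a-p(1-a)=a-p$, we have $\sum_v(A_v-B_v)_+\le a\Gamma$. The total error is thus at least

$$p(1-d-a\bar h)-a\Gamma\ge p-p\rho-a\Gamma .\qquad∎$$

*Proof of Lemma 2.* Let $Z$ be the action taken from $Y$ by a rule that is optimal under $\hat P$. Then $\Pr(u(X,Z)=0)=1-\mathcal U(\hat P,F)$.

For each $l$, obtain $Q_l$ from $\hat P$ by moving the mass at $(1,e)$ to $(0,e)$ for all $e\in E_l$. The mass moved is at most $a/q=\rho$, so $Q_l\in\mathbb B_r$. The law of $(X,Z)$ is unchanged. Under $Q_l$, guess $S=0$ if $Z\in V_l\cup\{*\}$, and guess $S=1$ otherwise.

Let $E_0=E\setminus\bigcup_lE_l$. Given $(X,Z)$, the number of indices $l$ for which the guess is wrong is as follows.

- If $X=*$, it is $0$ for $Z=*$ and $q-1$ for $Z\in V$.
- If $X\in E_j$ with $j\ge1$, it is $0$ for $Z\in V_j$, it is $2$ for $Z\in V\setminus V_j$, and it is $q-1$ for $Z=*$.
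- If $X\in E_0$, it is $1$ for $Z\in V$ and $q$ for $Z=*$.

As $q\ge3$, this number is at most $(q-1)\mathbf 1\{u(X,Z)=0\}+\mathbf 1\{X\in E_0\}$. Each of the $q$ guesses errs with probability at least $1-\mathcal L_r(F)$. Take expectations, divide by $q$, and use $\Pr(X\in E_0)=a\beta$. ∎

## Appendix B: Proof of Theorem 2

We reduce from PARTITION [17]: given positive integers $c_1,\dots,c_n$ with sum $2C$, decide whether some subset sums to $C$.

Let $M=3C+1$. For each $i\in\{0,1,2\}$, create $n$ items of sizes $c_jM^i$ and one *selector* item of size $M^3+CM^i$. One third of the total size is

$$M^3+C(1+M+M^2).$$

When items are added in base $M$, the three lowest digits produce no carries. A set with one third of the total size therefore contains exactly one selector, and each of the other two low digits yields a solution of PARTITION.

Conversely, a solution $J$ splits the items into three sets of equal size. The $l$-th set consists of selector $l$, the items indexed by $J$ in digit $l+1$, and those indexed by $J^c$ in digit $l+2$, with digits taken modulo $3$.

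Let $E=V$ be the set of items, $w$ their normalized sizes, and $T$ the identity. Take $q=3$, so that $a=3r/2\le1/4$. Let $p=a/2=3r/4$ and $\epsilon=1-2p/3=1-r/2$. This budget is feasible, since $\mathcal L_r(F_{2\rho})\le1-\rho$ by (4) and (5).

If PARTITION has a solution, Lemma 2 applies with $\beta=0$. Every $F$ with $\mathcal L_r(F)\le\epsilon$ then has $\mathcal U(\hat P,F)\le1-p$, so $\mathsf R(\epsilon)\le1-p$.

Suppose there is no solution. For $t\in[0,1]$,

$$\big((1-p)at-(a-p)\big)_+\le p(1-a)t,$$

with equality only for $t\in\{0,1\}$. Hence $a\Gamma\le p(1-a)/3$. The maximum defining $\Gamma$ is attained, and equality would force a maximizer to be the indicator of a set of weight $1/3$. No such set exists, so Lemma 1 gives

$$\mathcal L_r(F_p)<1-p+\frac{pa}3+\frac{p(1-a)}3=\epsilon .$$

By continuity, $F_{p'}$ is feasible for some $p'<p$. Thus $\mathsf R(\epsilon)>1-p$.

Finally, $\mathcal U_r(F)$ can be computed from $F$ by linear programming. An optimal uniform mechanism would therefore reveal $\mathsf R(\epsilon)$. ∎

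## Appendix C: Proof of Theorem 3

Let $\mu\le\eta/2$ be the reciprocal of an integer, and put $t=\mu^{-3}$ and $\tau=\mu^4$. In the result of [14], choose $\xi$ so that the parts in the partitioned case have expansion at most $\tau$. Then choose $q\ge2/\tau$ so large that $\Lambda_\xi(1/(\tau q))\le\tau/(2q)$, and let $\gamma=\tau/(2q)$. In the expanding case,

$$\nu(A)\le\frac1{\tau q}\quad\Longrightarrow\quad\Pr(v_0,v_1\in A)\le\frac\tau q.\tag{6}$$

We use a vertex together with several random neighbors, a device that also appears in [18]. Let $E=V^{t+1}$. Let $w$ be the law of $e=(v_0,\dots,v_t)$, where $v_0\sim\nu$ and, given $v_0$, the other vertices are independent with law $W(v_0,\cdot)$. Define

$$T(e,\cdot)=\frac1t\sum_{i=1}^t\delta_{v_i}.$$

Stationarity gives $wT=\nu$. The construction has polynomial size because $t$ is constant.

Set $r_0=2\mu/q$, so that $a=q\rho\le\mu$. Take $p=(1-\mu)a$, $\hat F=F_p$ and $\epsilon_0=1-p$. Since $r=2a/q\le\mu a\le p$, the interval $[\epsilon_0-r,\epsilon_0+r]$ lies in $[1-a,1]$. The promises on the input now follow from (5).

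*The partitioned case gives (b).* Let $V_1,\dots,V_q$ be the parts, and take $E_l=V_l^{t+1}$. Then $w(E_l)\le\nu(V_l)=1/q$, and a union bound gives $\beta\le t\tau=\mu$. For any $F$, put $U=\min\{\mathcal U(\hat P,F),\epsilon_0\}$. By Lemma 2 and $1-U\ge p$,

$$\mathcal L_r(F)\ge U+\frac{1-U}q-\mu\rho\ge U+(1-2\mu)\rho\ge U+(\tfrac12-\eta)r .$$

*The expanding case gives (a).* With $e\sim w$, the definition of $\Gamma$ gives

$$\Gamma\le\max_{h,\ B\subseteq V}\ \mathbb E[h(e)T(e,B)]-\mu\nu(B),$$

where $0\le h\le1$ and $\mathbb Eh\le1/q$. If $\nu(B)\ge1/(\mu q)$, the expression is nonpositive. Otherwise, let

$$A=B\cup\{v:W(v,B)>\mu\}.$$

Markov's inequality gives $\nu(A)\le(1+1/\mu)\nu(B)\le1/(\tau q)$. Splitting according to whether $v_0\in A$ and applying (6), we obtain

$$\mathbb E[h(e)W(v_0,B)]\le\mu\,\mathbb Eh+\Pr(v_0,v_1\in A)\le\frac{2\mu}q .$$

Given $v_0$, the variable $T(e,B)$ has mean $W(v_0,B)$ and variance at most $W(v_0,B)/t$. By the Cauchy–Schwarz inequality,

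$$\mathbb E\big[h(e)\,|T(e,B)-W(v_0,B)|\big]\le\sqrt{\frac1q\cdot\frac{\nu(B)}t}\le\frac\mu q .$$

Thus $\Gamma\le3\mu/q$. Since $p\le\mu$, Lemma 1 yields $\mathcal L_r(\hat F)\le\epsilon_0+4\mu\rho\le\epsilon_0+\eta r$. ∎

## Appendix D: Proof of Proposition 1

Let $G$ be $3$-regular on a set $V$ of $N$ vertices, so that $\iota\triangleq\iota(G)\ge N/4$. For an integer $k\in[N/4,N]$, let $\mathcal S=\mathcal X=V\cup\{*\}$. Give each $(v,v)$ mass $\rho/k$, and give $(*,*)$ the remaining mass. The mechanism sends a vertex to a uniformly random incident edge and sends $*$ to itself. Under $\hat P$, each edge contributes $\rho/(3k)$ to the error.

If $k\le\iota$, move the mass of $k$ independent vertices to $(*,*)$. This removes the error at $3k$ edges, so $\mathcal L_r(F)=\mathcal L(\hat P,F)+\rho$.

In general, every $Q\in\mathbb B_r$ satisfies $Q(v,v)\ge(1-h_v)\rho/k$ for some $h\in[0,1]^V$ with $\sum_vh_v\le k$. By monotonicity, the error falls by at most

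$$\frac\rho{3k}\sum_{\text{edges }vv'}\max\{h_v,h_{v'}\}.$$

This convex function of $h$ is maximized at the indicator of a set $D$ with $|D|\le k$. Such a set spans at least $|D|-\iota$ edges, and so touches at most $2k+\iota$ edges. Therefore

$$\mathcal L_r(F)-\mathcal L(\hat P,F)\le\frac\rho3\Big(2+\frac\iota k\Big).$$

A $(1+cr)$-certificate has additive error at most $2c\rho$. Accept $k$ if its output is at least $\mathcal L(\hat P,F)+\rho$. Then $k=\iota$ is accepted, and every accepted $k$ satisfies $\iota\ge(1-6c)k$. For small $c$, the largest accepted $k$ approximates $\iota$ within a factor that is NP-hard to achieve [12]. ∎

## Appendix E: Proofs of Lemmas 3 and 4

For a distribution $\lambda$ and output distributions $W_i$, write

$$n_y=\sum_i\lambda_iW_i(y)^\alpha,\qquad p_y=\sum_i\lambda_iW_i(y),\qquad J=\sum_y\frac{n_y}{p_y^{\alpha-1}}.\tag{7}$$

With $\lambda=Q_S$ and $W_s=Q_{Y|S=s}$, we have $\mathcal L(Q,F)=J$. With $\lambda=Q_X$ and $W_x=F(x,\cdot)$, data processing gives $\mathcal L(Q,F)\le J$.

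*Proof of Lemma 3.* For the upper bound, use (7) with whichever of $S$ and $X$ has the smaller alphabet. There are then at most $m$ distributions $W_i$, each a convex combination of rows of $F$.

Form a list of length $2m$ in which $W_i$ appears at least $\lfloor m\lambda_i\rfloor+1$ times. Let $\Sigma_y$ be the sum of $W(y)^\alpha$ over the entries $W$ of the list. Then

$$n_y\le\frac{\Sigma_y}m,\qquad\frac{n_y}{p_y}\le\max_iW_i(y)^{\alpha-1}\le\Sigma_y^{(\alpha-1)/\alpha}.$$

Since $1<\alpha\le2$,

$$J=\sum_yn_y^{2-\alpha}\Big(\frac{n_y}{p_y}\Big)^{\alpha-1}\le m^{\alpha-2}\sum_y\Sigma_y^{1/\alpha}.$$

The last sum is convex in each entry of the list, so it is largest when all entries are rows of $F$. Splitting the list into two halves bounds it by $2m^{1/\alpha}\Psi(F)$. As $\alpha-2+1/\alpha=\theta$, the upper bound follows.

For the lower bound, let $x_1,\dots,x_m$ attain $\Psi(F)$. Draw distinct $s_1,\dots,s_m\in\mathcal S$ uniformly at random, and set

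$$Q=(1-\rho)\hat P+\frac\rho m\sum_i\delta_{s_i,x_i}\in\mathbb B_r .$$

The marginal $Q_Y$ does not depend on the draw. Also, $Q_{S,Y}(s_i,y)\ge\rho F(x_i,y)/m$ and $\mathbb E[Q_S(s_i)]\le1/m$. Jensen's inequality gives $\mathbb E[Q_S(s_i)^{1-\alpha}]\ge m^{\alpha-1}$. Hence

$$\mathcal L_r(F)\ge\mathbb E\,\mathcal L(Q,F)\ge\rho^\alpha\sum_y\frac{\frac1m\sum_iF(x_i,y)^\alpha}{Q_Y(y)^{\alpha-1}}\ge\rho^\alpha\Psi(F)^\alpha,$$

where the last step is Hölder's inequality. Since $\mathcal L_r(F)\ge1$, we conclude that $\mathcal L_r(F)\ge\mathcal L_r(F)^{1/\alpha}\ge\rho\Psi(F)$. ∎

*Proof of Lemma 4.* Let $V$ be the vertex set of $G$, and let all three alphabets be $V\cup\{*\}$. Put

$$\omega=\frac r4,\qquad b=\frac1{2N},\qquad K=\lfloor N^{1/\alpha}\rfloor .$$

Set $\hat P(v,v)=\omega/N$ and $\hat P(*,*)=1-\omega$. The mechanism sends a vertex to itself with probability $Kb$, to each neighbor with probability $b$, and to $*$ with the remaining probability. It sends $*$ to itself.

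For the upper bound, take any $Q$ and use (7) with $\lambda=Q_X$. Let $\sigma_v$ be the $\lambda$-mass of $v$ and its neighbors. Then $p_v\ge b\sigma_v$ and $n_v\le b^\alpha(N\lambda_v+\sigma_v)$. As $\sigma_v^{\alpha-1}\ge\sigma_v$,

$$\frac{n_v}{p_v^{\alpha-1}}\le\frac{\lambda_v}{2\sigma_v}+b .$$

The weighted Caro–Wei inequality (see [19]) gives $\sum_v\lambda_v/\sigma_v\le\iota(G)$. To see this, give each vertex with $\lambda_v>0$ an independent exponential clock of rate $\lambda_v$. The vertices that ring before all their neighbors form an independent set, whose expected size is this sum. Output $*$ contributes at most $1$ to $J$, since $n_*\le p_*$. Altogether,

$$\mathcal L(Q,F)\le\frac{\iota(G)}2+\frac32\le2\iota(G).$$

For the lower bound, let $I$ be a maximum independent set. Define

$$\pi=\Big(1-\frac1N\Big)\mathrm{Unif}(I)+\frac1N\mathrm{Unif}(V),\qquad Q(v,v)=\omega\pi_v,\qquad Q(*,*)=1-\omega .$$

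Then $\|Q-\hat P\|_1\le2\omega\le r$. All marginal probabilities of $Q$ and $\hat P$ are at least $\omega/N^2\ge r/(4m^2)$.

For $v\in I$ we have $\pi_v\ge1/N$, while the neighbors of $v$ have total $\pi$-mass at most $1/N$. Thus $Q_Y(v)\le2\omega\pi_vKb$. The term $s=y=v$ of (3) is therefore at least

$$2^{1-\alpha}Kb\,(\omega\pi_v)^{2-\alpha}\ge\frac12\cdot\frac{N^{1/\alpha-1}}4\cdot\omega N^{\alpha-2}=\frac r{32}N^{\theta-1}.$$

Summing over $v\in I$ completes the proof. ∎
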